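\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\IRMGL}{\texttt{IRMGL+}$\Psi$}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}

\title{A short proof of convergence for the graph Laplacian assisted iterative regularization method with early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method \IRMGL{} of Bajpai, Mittal and Giri solves a discretized linear inverse problem by a Landweber iteration with an added graph Laplacian term, rebuilt at every step. Their main theorem says that the iterate selected by the discrepancy principle tends to a solution as the noise level tends to zero. It assumes that the initial reconstructor $\Psi$ is continuous at the exact data, that a solution lies within a given distance of the exact initial reconstruction, and that this distance and the parameters satisfy an explicit inequality. We give a short, self-contained proof under the same hypotheses. Replacing small residuals by zero turns the exact and the stopped noisy iterations into one recursion with a continuous update, and this recursion cannot leave a small ball centered at a solution. The proof needs no Cauchy estimate, no perturbation bound for graph Laplacians, and no case distinction on the stopping index. One further paragraph extends it to bounded linear operators between Hilbert spaces, with any continuous map in place of the graph term.
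\end{abstract}

\section{Introduction}
We consider the linear inverse problem
\begin{equation}\label{eq:model}
Au=v,
\end{equation}
where $A:\U\simeq\mathbb R^n\to\V\simeq\mathbb R^m$ need not be injective and both spaces carry the Euclidean inner product. Only an observation $v^\delta$ of the right-hand side is available, together with a noise level $\delta>0$ such that
\begin{equation}\label{eq:noise}
\|v^\delta-v\|\le\delta .
\end{equation}

When $u$ is an image, one can regularize \eqref{eq:model} with a graph that joins nearby pixels of similar intensity. Lou et al.\ \cite{LZOB} build this graph from a preliminary reconstruction $\Psi(v^\delta)$, where $\Psi:\V\to\U$. Bianchi et al.\ \cite{Bianchi} prove convergence of a variational method of this kind, and Aleotti et al.\ \cite{Aleotti} study iterated versions. Bajpai, Mittal and Giri \cite{BMG} introduced the explicit scheme \IRMGL,
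\begin{equation}\label{eq:scheme}
u_{k+1}^\delta=u_k^\delta-\alpha_k^\delta A^*(Au_k^\delta-v^\delta)-\beta_k^\delta\Delta_{u_k^\delta}u_k^\delta,
\qquad u_0^\delta=\Psi(v^\delta).
\end{equation}
Here $\Delta_u$ is the Laplacian of the graph built from $u$, and the coefficients are the adaptive ones recalled in Subsection~\ref{sec:method}. For a fixed $\tau>1$, the scheme is stopped by the discrepancy principle \cite{Morozov} at
\begin{equation}\label{eq:dp}
k_\delta:=\inf\{k\ge0:\ \|Au_k^\delta-v^\delta\|\le\tau\delta\}.
\end{equation}
The main theorem of \cite[Subsection~3.4]{BMG} states that, under Assumptions~\ref{as:sol}, \ref{as:par} and~\ref{as:psi} below, $u_{k_\delta}^\delta$ converges to a solution of \eqref{eq:model} as $\delta\to0$.

The proof in \cite{BMG} follows the analysis of the Landweber iteration by Hanke, Neubauer and Scherzer \cite{HNS}. After a monotonicity estimate, the exact iterates are shown to form a Cauchy sequence. Stability is then derived from a Lipschitz bound for $u\mapsto\Delta_u$, and bounded and unbounded stopping indices are treated separately. Later work on nonlinear problems, with other stopping rules \cite{BG} or with denoisers \cite{BGJJ}, also goes through a separate convergence analysis for exact data. Gibali and Haltmeier \cite{GH} give a short treatment of a perturbed Landweber iteration, but with a fixed step size, summable weights prescribed in advance and an a priori stopping rule, so it does not cover \eqref{eq:scheme}--\eqref{eq:dp}.

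Our proof uses two facts. First, an iteration that enters a small ball centered at a solution stays in that ball, and stops there if $\delta>0$. Second, for each fixed index, the noisy iterate tends to the exact one as $\delta\to0$. It therefore suffices that the exact iterates have a solution as a \emph{cluster point}, and this follows from their boundedness and the decay of the residual. To obtain both facts without reference to the position of $k_\delta$, we encode the stopping rule by setting the residual to zero once its norm is at most $\tau\delta$. Stopping then becomes a perturbation of the residual of size at most $\tau\delta$.

The ingredients have known origins. The one-step inequality in Lemma~\ref{lem:mono} is that of \cite{BMG}; we prove it again, for an arbitrary solution and starting index. Switching off the update at small residuals is the loping device of Haltmeier, Leit\~ao and Scherzer \cite{HLS}. Passing from a cluster point to a limit is the usual argument for Fej\'er monotone sequences \cite[Chapter~5]{BC}, and combining monotonicity with stability at a fixed index goes back at least to \cite{HNS}. Our contribution is the shorter proof obtained by putting these together. No result of the cited works is assumed.

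Section~\ref{sec:prelim} recalls the graph Laplacian, and Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:disc} compares it with the original and treats Hilbert spaces. Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Graph theory}
A graph on a finite set $S$ is given by a symmetric weight $w:S\times S\to[0,\infty)$ that vanishes on the diagonal. Its Laplacian acts on $x\in\mathbb R^S$ by
\[
(\Delta x)(a)=\sum_{b\in S}w(a,b)\bigl(x(a)-x(b)\bigr).
\]

\subsection{Images and graphs}
Let $S$ be the set of pixels, so that $\U=\mathbb R^S$. Fix $\sigma>0$ and a weight $g$ that describes the geometry of the grid, for instance the indicator of the pairs of distinct pixels at distance at most $R$. An image $u$ determines the weight $w_u(a,b)=g(a,b)\exp(-|u(a)-u(b)|^2/\sigma)$, whose Laplacian is $\Delta_u$. We write $G(u):=\Delta_uu$, that is,
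\begin{equation}\label{eq:G}
G(u)(a)=\sum_{b\in S}g(a,b)\,e^{-|u(a)-u(b)|^2/\sigma}\bigl(u(a)-u(b)\bigr).
\end{equation}
This finite sum is continuous in $u$. We need no other property of $G$.

\section{The iterative regularization method assisted by graph Laplacian}\label{sec:main}
We include exact data as the case $\delta=0$, with $v^0:=v$, and omit the superscript in that case. Thus $u_0=\Psi(v)$.

\begin{assumption}\label{as:sol}
Equation \eqref{eq:model} has a solution $u^\dagger$ with $\|u_0-u^\dagger\|\le\wp$, where $\wp>0$.
\end{assumption}

\subsection{The method}\label{sec:method}
Fix positive constants $\eta_0,\eta_1,\nu_0,\nu_1,\nu_2$. For $u\in\U$ and $r\in\V$ put
\[
\alpha(r)=\min\left\{\frac{\eta_0\|r\|^2}{\|A^*r\|^2},\,\eta_1\right\},\qquad
\beta(u,r)=\min\left\{\frac{\nu_0\|r\|^2}{\|G(u)\|},\,\frac{\nu_1}{\|G(u)\|},\,\nu_2\right\},
\]
with $\alpha(r)=\eta_1$ if $A^*r=0$ and $\beta(u,r)=0$ if $G(u)=0$. The coefficients $\alpha_k^\delta,\beta_k^\delta$ of \cite{BMG} are the values at $u=u_k^\delta$ and $r=Au_k^\delta-v^\delta$. By these definitions, the two parts of the update,
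\[
p(r):=\alpha(r)A^*r\qquad\text{and}\qquad q(u,r):=\beta(u,r)G(u),
\]
satisfy
\begin{equation}\label{eq:pq}
\|p(r)\|^2\le\eta_0\eta_1\|r\|^2,\qquad \|q(u,r)\|\le\min\{\nu_0\|r\|^2,\nu_1\}.
\end{equation}

From now on, for every $\delta\ge0$, we let $(u_k^\delta)_{k\ge0}$ be the infinite sequence defined by $u_0^\delta=\Psi(v^\delta)$ and
\begin{equation}\label{eq:rec}
u_{k+1}^\delta=u_k^\delta-p(r_k^\delta)-q(u_k^\delta,r_k^\delta),\qquad
r_k^\delta:=\begin{cases}
Au_k^\delta-v^\delta&\text{if }\|Au_k^\delta-v^\delta\|>\tau\delta,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Since $p$ and $q$ vanish at $r=0$, this sequence agrees with \eqref{eq:scheme} up to the index $k_\delta$ and is constant from there on. The stopping index and the output are therefore unchanged. For $\delta=0$ we have $r_k=Au_k-v$ for all $k$, so \eqref{eq:rec} is the exact-data iteration of \cite{BMG}.

\begin{assumption}\label{as:par}
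The step sizes $\alpha(r_k^\delta)$, $k\ge0$, $\delta\ge0$, have a lower bound $\eta>0$ for which
\[
C:=\eta-\frac{\eta_1}{\tau}-\eta_0\eta_1-\nu_0(\wp+\nu_1)>0.
\]
\end{assumption}
This is the parameter condition of \cite{BMG}. One lower bound for the step sizes is always $\min\{\eta_0/\|A\|^2,\eta_1\}$.

\begin{lemma}\label{lem:mono}
Let Assumption~\ref{as:par} hold and let $\delta\ge0$. Suppose that $Az=v$ and $\|u_j^\delta-z\|\le\wp$ for some $j\ge0$. Then:
\begin{enumerate}
\item[(i)] $\|u_k^\delta-z\|$ is nonincreasing for $k\ge j$, and $2C\sum_{k\ge j}\|r_k^\delta\|^2\le\|u_j^\delta-z\|^2$;
\item[(ii)] if $\delta>0$, then $k_\delta<\infty$ and $\|u_{k_\delta}^\delta-z\|\le\|u_j^\delta-z\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k$ be an index for which $x:=u_k^\delta-z$ has norm at most $\wp$, and write $r,p,q$ for the corresponding terms of \eqref{eq:rec}. If $r\ne0$, then $Ax=r+v^\delta-v$ and $\|v^\delta-v\|\le\|r\|/\tau$, so
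\[
\langle x,p\rangle=\alpha(r)\langle Ax,r\rangle\ge(\eta-\eta_1/\tau)\|r\|^2 .
\]
This also holds if $r=0$. Using $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$ and then \eqref{eq:pq}, we obtain
\[
\|x\|^2-\|x-p-q\|^2\ \ge\ 2\langle x,p\rangle-2\|p\|^2-2\|q\|\bigl(\|x\|+\|q\|\bigr)\ \ge\ 2C\|r\|^2 .
\]
As $x-p-q=u_{k+1}^\delta-z$, induction from $k=j$ and summation give (i).

If $\delta>0$, then $\|r_k^\delta\|>\tau\delta$ for all $k<k_\delta$, so (i) forces $k_\delta<\infty$. The inequality in (ii) follows from (i), because $u_{k_\delta}^\delta=u_k^\delta$ for all large $k$.
\end{proof}

\subsection{A cluster point for exact data}\label{sec:exact}
Under Assumptions~\ref{as:sol} and~\ref{as:par}, Lemma~\ref{lem:mono}(i) applies with $\delta=0$, $j=0$ and $z=u^\dagger$. It gives
\begin{equation}\label{eq:exact}
\|u_k-u^\dagger\|\le\wp\quad\text{for all }k,\qquad \sum_{k\ge0}\|Au_k-v\|^2<\infty .
\end{equation}
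By the Bolzano--Weierstrass theorem, $(u_k)$ has a cluster point $\bar u$. Since $Au_k\to v$, we have $A\bar u=v$.

\subsection{Stability analysis}
\begin{assumption}\label{as:psi}
$\Psi(v^\delta)\to\Psi(v)$ as $\delta\to0$.
\end{assumption}

\begin{lemma}\label{lem:stab}
Under Assumption~\ref{as:psi}, $u_k^\delta\to u_k$ as $\delta\to0$, for each fixed $k\ge0$.
\end{lemma}

\begin{proof}
Each of $p$ and $q$ is the product of a continuous vector, $A^*r$ or $G(u)$, and a bounded scalar that is continuous wherever this vector is nonzero. Such a product is continuous everywhere: at a zero of the vector, boundedness of the scalar suffices.

The case $k=0$ is Assumption~\ref{as:psi}. If $u_k^\delta\to u_k$, then $Au_k^\delta-v^\delta\to r_k$. Since $r_k^\delta$ differs from $Au_k^\delta-v^\delta$ by at most $\tau\delta$ in norm, also $r_k^\delta\to r_k$. Now \eqref{eq:rec} gives $u_{k+1}^\delta\to u_{k+1}$.
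\end{proof}

\subsection{Convergence for noisy data}
We can now prove the main theorem of \cite{BMG}. Convergence for exact data comes out of the same argument.

\begin{theorem}\label{thm:main}
Let the data satisfy \eqref{eq:noise}, and let Assumptions~\ref{as:sol}, \ref{as:par} and~\ref{as:psi} hold. Then the exact iterates $u_k$ converge to a solution $\bar u$ of \eqref{eq:model}, the index $k_\delta$ is finite for all sufficiently small $\delta>0$, and
\[
\lim_{\delta\to0}\|u_{k_\delta}^\delta-\bar u\|=0 .
\]
\end{theorem}

\begin{proof}
Let $\bar u$ be the solution found in Subsection~\ref{sec:exact}, and let $0<\varepsilon\le\wp$. Choose $j$ with $\|u_j-\bar u\|<\varepsilon$. By Lemma~\ref{lem:stab}, $\|u_j^\delta-\bar u\|<\varepsilon$ for all sufficiently small $\delta\ge0$. For these $\delta$, apply Lemma~\ref{lem:mono} with $z=\bar u$. Part (i), with $\delta=0$, gives $\|u_k-\bar u\|<\varepsilon$ for all $k\ge j$. Part (ii), with $\delta>0$, gives $k_\delta<\infty$ and $\|u_{k_\delta}^\delta-\bar u\|<\varepsilon$.
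\end{proof}

\section{Discussion}\label{sec:disc}
Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Comparison analysis}
We have kept the one-step inequality of \cite{BMG} and an induction on $k$ for stability. The Cauchy estimates of \cite[Subsection~3.2]{BMG} disappear because a cluster point suffices. The bounds for the weight and degree matrices in \cite[Subsection~3.3]{BMG}, and the estimates built on them, give way to the continuity of $p$ and $q$. The two cases of \cite[Subsection~3.4]{BMG} merge because Lemma~\ref{lem:mono}(ii) holds whether $j$ comes before or after $k_\delta$.

The argument also settles three points that need care in \cite{BMG}.
\begin{itemize}
\item The limit $\bar u$ equals the solution $u^\dagger$ of Assumption~\ref{as:sol} when $A$ is injective, but not in general. For example, if $Au_0=v$ then $\bar u=u_0$, whereas $u^\dagger$ may be any solution within distance $\wp$ of $u_0$. This is why Lemma~\ref{lem:mono} allows an arbitrary solution $z$.
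\item The weight $\beta$ can be discontinuous where $G(u)=0$, so $\beta_k^\delta$ need not tend to $\beta_k$. Lemma~\ref{lem:stab} uses only the product $\beta G$.
\item The proof of finite termination in \cite{BMG} uses $\|u_0^\delta-u^\dagger\|\le\wp$. Whenever this holds, Lemma~\ref{lem:mono}(ii) gives termination with no restriction on $\delta>0$. Assumption~\ref{as:sol}, however, concerns only $u_0$, and the next example shows that the words ``sufficiently small'' cannot be removed from Theorem~\ref{thm:main}.
\end{itemize}

\begin{example}
Take two pixels joined with $g=1$, and let $\sigma=2$, $A=I$ and $\xi=(1,-1)/\sqrt2$. Then $G(\xi)=(2/e)\xi$. Choose
\[
\tau=2,\quad \nu_2=1,\quad \eta=\eta_0=\eta_1=\nu_0=\nu_1=\wp=0.1,\quad v=2.1\,\xi,\quad \Psi(y)=11y-21\xi .
\]
Here $C=0.02$ and $\Psi(v)=v$, so all three assumptions hold. For $\delta=0.1$ and $v^\delta=2\xi$ we get $u_0^\delta=\xi$, whose residual $-\xi$ has norm $1>\tau\delta$. Since $p(-\xi)=-0.1\,\xi$ and $q(\xi,-\xi)=0.1\,\xi$, the iteration stays at $\xi$ and $k_\delta=\infty$.
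\end{example}

\subsection{Hilbert spaces}
An earlier arXiv version of \cite{BMG} poses \eqref{eq:model} in Hilbert spaces. We used finite dimension only to find the cluster point. In general one can be found by selecting indices of minimal residual, an idea from \cite{HNS}, and applying dominated convergence.

\begin{proposition}\label{prop:hilbert}
Theorem~\ref{thm:main} remains true, with convergence in norm, if $A:\U\to\V$ is a bounded linear operator between real Hilbert spaces and $G:\U\to\U$ is any continuous map.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:mono} and~\ref{lem:stab} and the bounds \eqref{eq:exact} hold with the same proofs, so it suffices to find a subsequence of $(u_k)$ that converges in norm to a solution. If some $r_k$ vanishes, the sequence is eventually constant and equal to a solution. Otherwise, since $r_k\to0$, infinitely many $k$ satisfy $\|r_k\|\le\|r_i\|$ for all $i<k$. Along an infinite set $K$ of such indices, $u_k$ converges weakly to some $\bar u$, with $A\bar u=v$ and $\|\bar u-u^\dagger\|\le\wp$. Put $x_k=u_k-\bar u$, so that $Ax_k=r_k$ and $\|x_k\|\le2\wp$. We have
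\[
\|x_k\|^2=\langle x_0,x_k\rangle+\sum_{i<k}\langle u_{i+1}-u_i,x_k\rangle ,
\]
and each inner product on the right tends to zero as $k\to\infty$ in $K$. For $k\in K$ and $i<k$, \eqref{eq:pq} and \eqref{eq:rec} give
\[
|\langle u_{i+1}-u_i,x_k\rangle|\le\eta_1\|r_i\|\|r_k\|+2\wp\nu_0\|r_i\|^2\le(\eta_1+2\wp\nu_0)\|r_i\|^2 .
\]
This bound is independent of $k$ and summable in $i$ by \eqref{eq:exact}. By dominated convergence, $\|x_k\|\to0$ along $K$.
\end{proof}

\section{Concluding remarks}\label{sec:end}
Under the hypotheses of \cite{BMG}, the regularization property of \IRMGL{} follows from one inequality, the continuity of the update and the existence of a cluster point. The graph enters only through the continuity of \eqref{eq:G}, because the weight $\beta$ already bounds its contribution by a multiple of the squared residual. With the same coefficient rules and assumptions, the theorem therefore also holds for other continuous intensity kernels, and for $G(u)=u-D(u)$ with a continuous denoiser $D$. The proof does not describe how the graph influences which solution is selected when $A$ has a nontrivial null space.

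\begin{thebibliography}{99}
\bibitem{Aleotti}
S.~Aleotti, D.~Bianchi, F.~Bossmann, M.~Donatelli, and P.~Maurino,
\emph{Iterated graph Laplacian for image restoration problems}, arXiv:2607.17313, 2026.

\bibitem{BG}
H.~Bajpai and A.~K. Giri,
\emph{Graph Laplacian assisted regularization method under noise level free heuristic and statistical stopping rule}, arXiv:2601.12792, 2026.

\bibitem{BGJJ}
H.~Bajpai, A.~K. Giri, T.~Jahn, and A.~Jha,
\emph{On the convergence of an adaptive denoiser driven iterative regularization with early stopping}, arXiv:2604.20360, 2026.

\bibitem{BMG}
H.~Bajpai, G.~Mittal, and A.~K. Giri,
\emph{On the convergence of iterative regularization method assisted by the graph Laplacian with early stopping}, arXiv:2506.23483, 2025.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

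\bibitem{Bianchi}
D.~Bianchi, D.~Evangelista, S.~Aleotti, M.~Donatelli, E.~Loli Piccolomini, and W.~Li,
\emph{A data-dependent regularization method based on the graph Laplacian}, SIAM J. Sci. Comput., 47 (2025), doi:10.1137/23M162750X.

\bibitem{GH}
A.~Gibali and M.~Haltmeier,
\emph{Superiorized regularization of inverse problems}, arXiv:2310.09431, 2023.

\bibitem{HLS}
M.~Haltmeier, A.~Leit\~ao, and O.~Scherzer,
\emph{Kaczmarz methods for regularizing nonlinear ill-posed equations I: Convergence analysis}, Inverse Probl. Imaging, 1 (2007), pp.~289--298.

\bibitem{HNS}
M.~Hanke, A.~Neubauer, and O.~Scherzer,
\emph{A convergence analysis of the Landweber iteration for nonlinear ill-posed problems}, Numer. Math., 72 (1995), pp.~21--37.

\bibitem{LZOB}
Y.~Lou, X.~Zhang, S.~Osher, and A.~Bertozzi,
\emph{Image recovery via nonlocal operators}, J. Sci. Comput., 42 (2010), pp.~185--197.

\bibitem{Morozov}
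V.~A. Morozov,
\emph{On the solution of functional equations by the method of regularization}, Soviet Math. Dokl., 7 (1966), pp.~414--417.
\end{thebibliography}

\end{document}
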